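# Protecting Every Individual from Monoculture Requires Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ agents train on the same dataset, their models may all fail on the same person. Cohen, Kleinberg and Reingold (2026) asked whether one dataset can give the protection of $k$ independent ones. They showed that independent random seeds essentially achieve this for any individual fixed before the data are drawn. We determine the cost of achieving it for *all individuals at once*. For classes of VC dimension $d$, the worst-case sample complexity is $2^{\Theta(d)}$. The main result is the lower bound: there is a class on which every such learner, proper or improper, needs $2^{\Omega(d)}/\epsilon$ examples, whereas a number linear in $d$ suffices for one fixed individual. On the same class there is an ERM whose independent-data performance cannot be matched from subexponentially many examples, even if the agents coordinate. The guarantee we study implies sample compression, so the exponential dependence recently removed from compression is unavoidable for this stronger property. The proof arranges five exchangeable populations of size $K$ in a cycle with inconsistent labels, and realizes them in a class of VC dimension $O(\log K)$.

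## 1 Introduction

Suppose $k$ lenders buy the same credit dataset and each trains its own model. An applicant needs only one approval. If each model errs on her with probability $q$ and the training sets were independent, all $k$ would err with probability $q^k$. With a shared training set, one unlucky draw of the data can mislead every model. This is a form of *algorithmic monoculture* (Kleinberg and Raghavan, 2021).

Cohen et al. (2026) formalized the problem in PAC learning and proposed a remedy: each agent runs a suitably stable learner on the shared sample with its own seed. For every fixed individual $x$ with single-run error $q_x$, most samples then give joint failure probability at most $(2q_x+\rho)^k$, where $\rho$ is a small slack.

The order of quantifiers matters here. A dataset is drawn once and then used to judge everyone. A guarantee for each fixed individual allows *every* dataset to create a shared blind spot for somebody. To call a dataset a substitute for independent data, one wants the bound to hold for all individuals simultaneously. We call this *uniform monoculture robustness*.

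Learning theory suggests that exchanging these quantifiers should be cheap, since the VC dimension usually pays for such exchanges at polynomial cost. We show that here the cost is exponential.

### Contributions

**1. An exponential lower bound for all learners.** There is a class of VC dimension at most $d$ on which uniform monoculture robustness requires $2^{d/25}/\epsilon$ examples (Theorem 3.1). The data are realizable, and there is no restriction on the learner's output or running time.

**2. A lower bound against coordination.** On the same class there is an ERM with the following property. For any subexponential-sample algorithm that returns $k$ sufficiently accurate hypotheses, there is a distribution on which most datasets leave some individual misclassified by all $k$. A single run of the ERM on fresh data would misclassify that individual with probability $2^{-\Omega(d)}$ (Theorem 3.2).

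**3. Tightness.** Sample splitting achieves uniform robustness with a sample-size multiplier of $2^{O(d)}$ (Theorem 4.1). This direction uses a known argument. With the lower bound, it identifies the worst-case multiplier as $2^{\Theta(d)}$.

**4. Consequences for replicability and compression.** Requiring pointwise replicability at all points simultaneously also has exponential cost (Corollary 4.2). Uniform robustness implies sample compression (Proposition 4.3), and can be exponentially more expensive.

The construction of the hard class and the remaining proofs are in Appendix A.

### 1.1 Related Work

Kleinberg and Raghavan (2021) studied the welfare effects of monoculture, and Bommasani et al. (2022) measured how shared data and components homogenize outcomes. The closest work is Cohen et al. (2026), whose model we use. Their positive result concerns one individual at a time. Their lower bound gives a multiplier of $\Omega(\log(1/\gamma))$ for joint error $\gamma$, using a point that is unlikely to appear in the sample. Our bounds are exponential in $d$ and are relative to what independent datasets would achieve for the same individual.

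Replicability is due to Impagliazzo et al. (2022). Hopkins et al. (2025) introduced its pointwise version and showed that its cost is linear in $d$. Zhang (2026) determined the optimal agnostic rate. These results also fix the test point before the sample.

Moran and Yehudayoff (2016) obtained compression schemes of size $2^{O(d)}$ from uniform convergence for the dual class. Our upper bound uses their argument. Cai et al. (2026) reduced the compression size to $O(d^2\log^2 d)$, which makes a polynomial bound for our problem a natural hope. Hanneke and Shaeiri (2026) proved an exponential lower bound for *proper* compression. They also report subsequent $O(d^2)$ schemes and an exponential lower bound of Wu for *stable* compression. Those lower bounds concern restricted schemes on worst-case samples. Ours concerns unrestricted predictors on i.i.d. samples.

Our construction uses the finite acyclic groups of Otto (2012) and his idea of using them to remove short cycles from a hypergraph. Januszkiewicz and Świątkowski (2006) built related complexes. The initial graph in Appendix A.2 comes from work on extending partial automorphisms (Hrushovski, 1992; Hubička et al., 2022). To our knowledge, the five-block argument and the hypothesis class built on these graphs are new.

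## 2 Model

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a hypothesis class. A sample $S\sim\mathcal D^n$ consists of i.i.d. points labeled by a target $f^*\in\mathcal H$. A randomized algorithm $\mathcal A$ with sample size $n$ is an *$(\epsilon,\delta)$-learner* if, for every such $\mathcal D$ and $f^*$, its output has error at most $\epsilon$ with probability at least $1-\delta$. The output can be any function $\mathcal X\to\{0,1\}$. If the algorithm returns $k$ hypotheses, we require this of each one. The optimal sample size at VC dimension $d$ is $\Theta((d+\log(1/\delta))/\epsilon)$ (Hanneke, 2016). We make the usual measurability assumptions; our lower bounds use finite domains.

**Conjunctive error.** For $\mathbf h=(h_1,\dots,h_k)$, let $e_k(\mathbf h,x)$ be the event that every $h_i$ misclassifies $x$. For a learner that returns one hypothesis using a seed $\omega$, put
$$
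q_x(S)=\Pr_\omega[\mathcal A(S;\omega)(x)\ne f^*(x)],\qquad q_x=\mathbb E_{S\sim\mathcal D^n}\,q_x(S).
$$
On $k$ independent datasets, the conjunctive error has probability $q_x^k$. The *same-sample meta-algorithm* runs $\mathcal A$ on one sample with $k$ independent seeds, which gives $\Pr[e_k(\mathbf h,x)\mid S]=q_x(S)^k$.

**Definition 2.1 (Uniform monoculture robustness).** A learner is *$(C,\rho,\beta)$-uniformly monoculture robust* if, for every $\mathcal D$ and $f^*\in\mathcal H$,
$$
\Pr_{S\sim\mathcal D^n}\big[\,q_x(S)\le Cq_x+\rho\ \text{ for all }x\in\mathcal X\,\big]\ge1-\beta .
$$

For any $k$, the event in the definition says exactly that every individual has conjunctive error probability at most $(Cq_x+\rho)^k$.

The case $C=2$ is the simultaneous form of the guarantee of Cohen et al. For $C\ge2$, the definition constrains only individuals with $q_x<1/2$, as theirs does. Their general goal is a bound $g(q_x)^k$ for a polynomial $g$. When $g(0)=0$, its simultaneous form implies Definition 2.1 with $\rho=0$ and some constant $C$.

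**Goal.** Determine the sample size needed for an $(\epsilon,\delta)$-learner to be uniformly monoculture robust, in the worst case over classes of VC dimension at most $d$.

## 3 Sample Complexity Lower Bound

For every sufficiently large $d$, we construct a class $\mathcal H_d$ on a finite domain, with VC dimension at most $d$, for which the next two theorems hold.

**Theorem 3.1.** *Fix $C\ge1$ and $\rho,\beta\ge0$ such that $\Delta:=1-(C+2)(\rho+\beta)>0$, and let $\eta=\Delta/(4C(C+1))$. For all $d\ge d_0(C,\Delta)$ and all $\epsilon,\delta\in(0,\eta]$, every $(\epsilon,\delta)$-learner for $\mathcal H_d$ that is $(C,\rho,\beta)$-uniformly monoculture robust has sample size*
$$
n>2^{d/25}/\epsilon .
$$

For example, the theorem applies with $C=2$, $\rho=\beta=0.1$ and $\epsilon,\delta\le1/120$.

It also applies if robustness is required only for distributions of full support. On a finite domain there are finitely many samples and $q_x$ is continuous in $\mathcal D$. A violation of Definition 2.1 therefore persists under a small perturbation of $\mathcal D$.

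Theorem 3.1 allows any learner, with agents who use independent seeds. The next theorem fixes the benchmark learner and lets the agents coordinate arbitrarily.

**Theorem 3.2.** *For all sufficiently large $d$, there is an ERM $\mathcal A_0$ for $\mathcal H_d$ with the following property. Let $\mathcal M$ be any $(\epsilon,\delta)$-learner that returns $k$ hypotheses from $n\le2^{d/25}$ examples. Then there are $\mathcal D$ and $f^*\in\mathcal H_d$ such that*
$$
\mathbb E_{S\sim\mathcal D^n}\Big[\max_{x:\ q_x\le2^{-d/20}}\ \Pr_{\mathcal M}[e_k(\mathbf h,x)\mid S]\Big]\ \ge\ 1-k(\epsilon+\delta)-2^{-d/20}.
$$
*Here $q_x$ is the single-run error of $\mathcal A_0$ at any positive sample size, and an empty maximum is $0$.*

### 3.1 The Five-Block Argument

We use an individual $x$, a label $y$, and four large sets of examples $u_1,\dots,u_4$. The argument has three steps.

1. **Accuracy fixes the two ends.** To a learner trained on $u_1$, the point $x$ looks like an ordinary test point with label $y$. To a learner trained on $u_4$, it looks like an ordinary test point with label $1-y$.
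2. **Robustness links neighboring sets.** A sample from $u_{j+1}$ is also a perfectly typical sample from a population that lies almost entirely in $u_j$. A uniformly robust learner must therefore carry its prediction at $x$ from one set to the next.
3. **The predictions conflict.** The label $y$ is carried from $u_1$ to $u_3$, while $1-y$ is carried from $u_4$ to $u_3$.

The difficulty is to realize this configuration in a class of small VC dimension. That is the content of the following proposition, proved in Appendices A.1–A.4.

**Proposition 3.3.** *Let $d$ be sufficiently large and $K=\lfloor2^{d/10}\rfloor$. There are a finite set $X$ and functions $f_z,f'_z:X\to\{0,1\}$, indexed by $z\in X\times\{0,1\}$, that together form a class of VC dimension less than $d$.*

*There is also a random configuration $(x,y,u_1,u_2,u_3,u_4)$. Here $x\in X$, $y\in\{0,1\}$, each $u_j$ is a set of $K$ labeled examples, and all $4K+1$ points are distinct. Put $y_1=y_2=y$ and $y_3=y_4=1-y$. Define the five* blocks
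$$
\{(x,y_1)\}\cup u_1,\quad u_1\cup u_2,\quad u_2\cup u_3,\quad u_3\cup u_4,\quad u_4\cup\{(x,y_4)\}.
$$
*Then the following hold.*

* **(P1)** *Conditioned on any one block as a set, its division into the two displayed parts is uniform among divisions with those sizes.*
* **(P2)** *If $z$ belongs to a block, then $f_z$ and $f'_z$ are consistent with that block.*
* **(P3)** *If $z\in u_j$, then $f_z(x)=y_j$. If $z\in u_2$, then $f'_z(x)=1-y$.*

Let $\mathcal H_d$ consist of all the $f_z$ and $f'_z$, extended by $0$ to one extra point $\bot$. Fix $\lambda\in(0,1]$ and put $\mu=\lambda n$. For a set $w$ of examples, let $\mathcal D_w$ give mass $1-\lambda$ to $(\bot,0)$ and spread mass $\lambda$ uniformly over $w$. Unless we condition on it, probabilities below include the random configuration.

**Lemma 3.4 (The ends).** *Let $j\in\{1,4\}$, and let an $(\epsilon,\delta)$-learner return $h_1,\dots,h_k$ from $S\sim\mathcal D_{u_j}^n$. Then*
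$$
\Pr[\,h_i(x)\neq y_j\text{ for some }i\,]\le k(\epsilon/\lambda+\delta)+\mu/K .
$$

*Proof.* Condition on the block $\theta=u_j\cup\{(x,y_j)\}$. The distributions $\mathcal D_{u_j}$ and $\mathcal D_\theta$ are at total variation distance $\lambda/(K+1)$. Drawing $S$ from $\mathcal D_\theta^n$ instead therefore changes the probability by at most $\mu/K$.

After this change, $(x,y_j)$ is uniform in $\theta$ and independent of $S$, by (P1). By (P2), $\mathcal D_\theta$ is realizable. So each $h_i$ errs on at most an $\epsilon/\lambda$ fraction of $\theta$, except with probability $\delta$. A union bound finishes the proof. ∎

For $j,j'\in\{1,2,3,4\}$ with $|j-j'|=1$, the *planting experiment from $j$ to $j'$* is as follows.

* Draw the configuration and a sample $S\sim\mathcal D_{u_{j'}}^n$. Let $T$ be the set of elements of $u_{j'}$ that occur in $S$.
* Let $W$ be the union of $T$ and a uniformly random $(K-|T|)$-subset of $u_j$.
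* Choose $z$ uniformly from $W$.

Since $\mathbb E|T|\le\mu$, we have $\Pr[z\notin u_j]\le\mu/K$.

**Lemma 3.5 (Planting).** *Conditioned on $(W,z)$, the sample $S$ has distribution exactly $\mathcal D_W^n$.*

*Proof.* Condition on $\theta=u_j\cup u_{j'}$. By (P1), the law of $(W,S)$ is invariant under permutations of $\theta$. The same is true of the law obtained by choosing a uniform $K$-subset $W\subseteq\theta$ and then drawing $S\sim\mathcal D_W^n$.

The orbit of $(W,S)$ is determined by which entries of $S$ are $\bot$ and which entries are equal. This pattern has the same distribution under both laws, because both sample uniformly from a set of size $K$. Hence the laws coincide. Finally, $z$ is independent of $S$ given $W$. ∎

In this experiment $x$ is correlated with $S$, even given $W$. This is why the next lemma needs a guarantee for all individuals at once.

**Lemma 3.6 (One step).** *Let $\mathcal A$ be $(C,\rho,\beta)$-uniformly monoculture robust and $|j-j'|=1$. Then*
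$$
\Pr_{S\sim\mathcal D_{u_{j'}}^n}[\mathcal A(S)(x)\ne y_j]\ \le\ C\Pr_{S\sim\mathcal D_{u_j}^n}[\mathcal A(S)(x)\ne y_j]+\rho+\beta+\frac{C\mu^2+\mu}{K}.
$$

*Proof.* Run the planting experiment. Consider the distribution $\mathcal D_W$ with target $f_z$, which is consistent with $W$ by (P2). By Lemma 3.5, the inequality of Definition 2.1 holds at every point with probability at least $1-\beta$. With probability at least $1-\mu/K$ we have $z\in u_j$, and then $f_z(x)=y_j$ by (P3).

When both events occur, for the realized configuration, $S$ and $W$,
$$
\begin{aligned}
\Pr_\omega[\mathcal A(S;\omega)(x)\ne y_j]
&\le C\Pr_{S'\sim\mathcal D_W^n,\ \omega}[\mathcal A(S';\omega)(x)\ne y_j]+\rho\\
&\le C\Big(\Pr_{S'\sim\mathcal D_{u_j}^n,\ \omega}[\mathcal A(S';\omega)(x)\ne y_j]+\frac{\mu|T|}{K}\Big)+\rho .
\end{aligned}
$$
The second inequality holds because $\mathcal D_W$ and $\mathcal D_{u_j}$ are at total variation distance $\lambda|T|/K$. If either event fails, bound the left side by $1$. Taking expectations gives the claim. ∎

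*Proof of Theorem 3.1.* Suppose $n\le2^{d/25}/\epsilon$, and take $\lambda=\epsilon/\eta$. Then $\mu\le2^{d/25}/\eta$, so $(C\mu^2+\mu)/K=o(1)$ as $d\to\infty$, uniformly in $\epsilon$ and $\delta$. Let
$$
a_j=\Pr_{S\sim\mathcal D_{u_j}^n}[\mathcal A(S)(x)\ne y],\qquad \tau=\rho+\beta .
$$
Lemma 3.4 gives $a_1\le2\eta+o(1)$ and $1-a_4\le2\eta+o(1)$. Apply Lemma 3.6 with $(j,j')=(1,2)$, $(2,3)$ and $(4,3)$:
$$
a_2\le Ca_1+\tau+o(1),\qquad a_3\le Ca_2+\tau+o(1),\qquad 1-a_3\le C(1-a_4)+\tau+o(1).
$$
Adding the resulting bounds on $a_3$ and $1-a_3$ yields
$$
1\le2\eta\,C(C+1)+(C+2)\tau+o(1)=1-\Delta/2+o(1).
$$
This is false for large $d$. ∎

*Proof of Theorem 3.2.* On a sample whose first example is $z'$, let $\mathcal A_0$ return $f'_{z'}$ if this function is defined and consistent with the sample. Otherwise it returns any consistent hypothesis.

Take $\lambda=1$ and run the planting experiment from $2$ to $1$. Consider $\mathcal D_W$ with target $f'_z$. By (P2), on a fresh sample from $\mathcal D_W$ the ERM returns $f'_{z'}$ for a uniform $z'\in W$. Suppose $z\in u_2$. Then (P3) shows that the true label of $x$ is $1-y$, and that the ERM is correct at $x$ whenever $z'\in u_2$. Hence $q_x\le n/K$.

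By Lemma 3.4, all $k$ hypotheses of $\mathcal M(S)$ predict $y$ at $x$ with probability at least $1-k(\epsilon+\delta)-n/K$. Thus, with probability at least $1-k(\epsilon+\delta)-2n/K$, we have $q_x\le n/K$ and all $k$ hypotheses err at $x$. For large $d$ we have $2n/K\le2^{-d/20}$. By Lemma 3.5, the claimed inequality holds on average over $(W,z)$, and therefore for some fixed $(W,z)$. ∎

## 4 Uniform Monoculture Robustness via Sample Splitting

Let $\mathcal A_0$ be a deterministic proper $(\epsilon,\delta)$-learner with sample size $n_0$, such as an ERM. The *splitting learner* divides $tn_0$ examples into $t$ consecutive parts and runs $\mathcal A_0$ on a uniformly random part. It is an $(\epsilon,\delta)$-learner with the same single-run errors $q_x$ as $\mathcal A_0$.

**Theorem 4.1.** *For every class of VC dimension $d$ and all $\rho,\beta\in(0,1)$, the splitting learner is $(1,\rho,\beta)$-uniformly monoculture robust for some*
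$$
t=O\Big(\frac{2^d+\log(1/\beta)}{\rho^2}\Big).
$$

Theorems 3.1 and 4.1 show that, for fixed $C$ and fixed sufficiently small positive $\epsilon,\delta,\rho,\beta$, the worst-case sample complexity and the worst-case multiplier are both $2^{\Theta(d)}$. For one fixed individual, Hoeffding's inequality shows that $t=O(\log(1/\beta)/\rho^2)$ suffices, with no dependence on $d$.

Cohen et al. obtain their guarantee from pointwise replicability. Our lower bound shows that the simultaneous version of that property is exponentially expensive too.

**Corollary 4.2.** *Let $d$ be sufficiently large and $\epsilon,\delta\le1/80$. Suppose an $(\epsilon,\delta)$-learner for $\mathcal H_d$ satisfies, for every realizable $\mathcal D$,*
$$
\Pr_{S_1,S_2\sim\mathcal D^n}\Big[\max_x\ \Pr_\omega\big[\mathcal A(S_1;\omega)(x)\ne\mathcal A(S_2;\omega)(x)\big]\le0.1\Big]\ge0.99 .
$$
*Then $n>2^{d/25}/\epsilon$.*

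Finally, uniform robustness is a strengthening of sample compression.

**Proposition 4.3.** *Let $\mathcal A$ be a $(C,\rho,\beta)$-uniformly monoculture robust $(\epsilon,\delta)$-learner with sample size $n$, where $\beta<1$ and $C(\epsilon+\delta)+\rho<1/2$. For every nonempty finite realizable set $Z$ of examples, there is $S\in Z^n$ such that the majority prediction of $\mathcal A(S)$ is correct on all of $Z$.*

Compression is always possible with polynomially many examples (Cai et al., 2026). Theorem 3.1 therefore separates the two properties exponentially.

## 5 Discussion

One dataset can replace independent datasets for everyone, in every VC class, with an overhead that does not depend on the number of agents. In the worst case this overhead is exponential in the VC dimension, whatever learner the agents run. A guarantee for each fixed individual thus cannot be upgraded to a guarantee for all individuals at polynomial cost.

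The lower bound concerns rare individuals in a very large domain, and this is necessary. By Hoeffding's inequality, the splitting learner fails its guarantee on a set of expected mass at most $e^{-2\rho^2t}$. On a finite domain, $t=O(\log(|\mathcal X|/\beta)/\rho^2)$ protects everyone. Our result says that no learner can replace this $\log|\mathcal X|$ by a subexponential function of $d$.

**Future Work.** Our theorems do not cover the case in which the designer both chooses the benchmark learner and coordinates the $k$ outputs. We have also not optimized the constant in the exponent. It would be useful to find a parameter that determines the cost of uniform robustness for each individual class.

## References

* P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
* R. Bommasani, K. Creel, A. Kumar, D. Jurafsky, P. Liang. Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? *NeurIPS*, 2022.
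* Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
* L. Cohen, J. Kleinberg, O. Reingold. Monoculture robust learning. arXiv:2611.24881, 2026.
* F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B*, 1974.
* S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
* S. Hanneke, A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
* M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
* E. Hrushovski. Extending partial isomorphisms of graphs. *Combinatorica*, 1992.
* J. Hubička, M. Konečný, J. Nešetřil. All those EPPA classes (strengthenings of the Herwig–Lascar theorem). *Trans. AMS*, 2022.
* R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
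* T. Januszkiewicz, J. Świątkowski. Simplicial nonpositive curvature. *Publ. Math. IHÉS*, 2006.
* J. Kleinberg, M. Raghavan. Algorithmic monoculture and social welfare. *PNAS*, 2021.
* S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
* M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 2012.
* M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
* G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## A Omitted Proofs

Appendices A.1–A.4 prove Proposition 3.3. We glue many copies of the five-block configuration along their blocks. The resulting finite graph has enough symmetry for (P1), and its small induced subgraphs are tree-like. The hypotheses propagate labels from a root, using a distance for which a single vertex of a clique determines all distances beyond that clique.

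Throughout,
$$
N=4K+1,\qquad R=2^{d+3}dN^2 .
$$

### A.1 Finite groups without short coset cycles

Let $G$ be generated by involutions $(s_e)_{e\in E}$. For $A\subseteq E$, let $G_A=\langle s_e:e\in A\rangle$. By a *coset* we mean a set of the form $gG_A$. A *coset cycle* of length $s\ge2$ is a sequence $(g_i,A_i)_{i\in\mathbb Z_s}$ such that, for all $i$,
$$
g_{i+1}\in g_iG_{A_i}\qquad\text{and}\qquad g_iG_{A_{i-1}\cap A_i}\ \cap\ g_{i+1}G_{A_i\cap A_{i+1}}=\varnothing .
$$

**Lemma A.1 (Otto, 2012).** *Let $(\tau_e)_{e\in E}$ be a finite family of elements of order two in a finite group. There is a finite group $G$, generated by involutions $(s_e)_{e\in E}$, such that $s_e\mapsto\tau_e$ extends to a homomorphism and $G$ has no coset cycle of length at most $R$.*

*Proof.* We include Otto's argument for completeness. Start with $G^1=\langle\tau_e:e\in E\rangle$. Given $G^j$, define a *$j$-chain* as follows.

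* Choose $s\le R$ sets $A_1,\dots,A_s\subseteq E$ of size at most $j$, and elements $h_i\in G^j_{A_i}$.
* Take disjoint copies of the groups $G^j_{A_i}$. For $i<s$ and each $a\in G^j_{A_i\cap A_{i+1}}$, identify $h_ia$ in copy $i$ with $a$ in copy $i+1$.
* Require that the two glued cosets in each interior copy be disjoint.

The generator $s_e$ acts on the chain by right multiplication in the copies with $e\in A_i$, and fixes all other elements. This is a well-defined involution. Let $G^{j+1}$ be generated by the simultaneous action on $G^j$ and on all $j$-chains. It is finite and maps onto $G^j$. We prove two statements by induction on $j$.

(i) If $|B|\le j$, then $G^{j+1}_B\to G^j_B$ is injective.

(ii) $G^{j+1}$ has no coset cycle of length at most $R$ in which all $|A_i|\le j$.

For (i), note first that $G^j_{A'}\cap G^j_{A''}=G^j_{A'\cap A''}$ whenever $A',A''\subseteq A$ and $|A|\le j$. This is clear if one of the sets is $A$, or if $j=1$. Otherwise a failure would give a coset cycle of length two, contrary to (ii) for $j-1$.

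Now consider a $j$-chain. By this identity, a coset of $G^j_{B\cap A_i}$ in copy $i$ meets each glued coset either not at all or in a single coset of $G^j_{B\cap A_i\cap A_{i\pm1}}$. So each orbit of the generators in $B$ is itself a chain, built from the sets $B\cap A_i$ for an interval of indices $i$.

If $B\subseteq A_i$ for one of these indices, the orbit is a coset of $G^j_B$. Otherwise all these sets have size at most $j-1$. The orbit is then a single point if $j=1$, and a $(j-1)$-chain if $j>1$, by (i) for $j-1$. In each case, a word in the generators of $B$ that is trivial in $G^j$ acts trivially on the orbit. This proves (i).

For (ii), suppose there is such a coset cycle. By (i), the elements $h_i=g_i^{-1}g_{i+1}$ define a $j$-chain. The product $h_1\cdots h_s$ carries the identity of the first copy into the last copy. That identity lies in no other copy, by the disjointness condition at $i=1$. This contradicts $h_1\cdots h_s=1$.

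Take $G=G^{|E|+1}$. ∎

We use three consequences.

**(a)** $G_A\cap G_B=G_{A\cap B}$. Indeed, an element $h\in (G_A\cap G_B)\setminus G_{A\cap B}$ would give the coset cycle $(1,A),(h,B)$.

**(b)** Pairwise intersecting cosets have a common element. For three cosets, a failure gives a coset cycle of length three, by choosing one element from each pairwise intersection. For more cosets, replace two of them by their intersection and use induction. The intersection is a coset by (a), and it meets each remaining coset by the case of three.

**(c)** The intersection graph of any family of cosets has no induced cycle of length between $4$ and $R$. Choosing elements in the consecutive intersections would give a coset cycle.

### A.2 The graph and the random configuration

**Positions.** Let $P=U_0\sqcup U_1\sqcup\dots\sqcup U_4$, where $U_0=\{*\}$ and the other parts have size $K$. Thus $|P|=N$. The *position blocks* are $B_j=U_j\cup U_{j+1}$ for $j\in\mathbb Z_5$.

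**Templates.** Let $V=\mathbb Z_N\times\{0,1\}^{\mathbb Z_N}$. The *color* of $(i,a)\in V$ is $i$. Two elements $(i,a)$ and $(i',a')$ are *linked* if $i\ne i'$ and $a_{i'}\ne a'_i$.

A *template* is a pair $b=(\varphi,c)$, where $c\in\{0,1\}^P$ and $\varphi:P\to V$ satisfies two conditions:

* distinct positions receive distinct colors;
* for $p\neq p'$, the elements $\varphi(p),\varphi(p')$ are linked exactly when $p,p'$ lie in a common position block.

*Block $j$* of the template is the labeled tuple $(\varphi(p),c(p))_{p\in B_j}$, with one exception: in block $4$, the position $*$ has label $1-c(*)$.

Every tuple of pairwise linked, labeled elements indexed by $B_j$ is block $j$ of the same positive number of templates. To see this, first assign the remaining colors and labels. Each pair consisting of a block position and a new position then determines one new bit, and each pair of new positions imposes one equation on two new bits. No bit occurs in two constraints. It follows that for each permutation $\kappa$ of $B_j$, there is a bijection $b\mapsto b^\kappa$ on templates that reorders block $j$ by $\kappa$.

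For distinct positions $p',p$, define the *label of $p$ as seen from $p'$* by
$$
\sigma_b(p',p)=\begin{cases}1-c(*)&\text{if }p=*\text{ and }p'\in U_3\cup U_4,\\ c(p)&\text{otherwise.}\end{cases}
$$
If $p',p\in B_j$, this is the label of $p$ in block $j$.

**Gluing.** Let $E$ be the set of pairs $e=(\{b,b'\},j)$ such that $b\ne b'$ are templates whose $j$th blocks are equal as sets of labeled elements. For $v\in V$, let $E_v$ be the set of those $e$ whose common block contains $v$.

Apply Lemma A.1 to the transpositions $\tau_e=(b\ b')$. The resulting group $G$ acts on templates on the right. Fix a template $b_0$ and put $b(g)=b_0g$. If $b(g)=(\varphi,c)$, define
$$
x_g(p)=\big(\varphi(p),\ gG_{E_{\varphi(p)}}\big).
$$
The *bag* of $g$ is $\{x_g(p):p\in P\}$. Let $X$ be the union of all bags. Let $\Gamma$ be the graph on $X$ in which distinct points are adjacent when they share a bag. A point inherits from its first coordinate a color $\chi(x)\in\{0,\dots,N-1\}$ and the notion of being linked.

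For $e\in E_v$, the transposition $\tau_e$ exchanges two templates that both contain $v$. Consequently,

> a point $(v,Z)\in X$ lies in the bag of $g$ if and only if $g\in Z$.

By (b), every clique of $\Gamma$ therefore lies in a bag.

Suppose the bags of $g$ and $g'$ share two points, with first coordinates $v$ and $v'$. By (a), $g^{-1}g'\in G_{E_v\cap E_{v'}}$. There are two cases.

* If $v,v'$ are not linked, then $E_v\cap E_{v'}=\varnothing$, so $g=g'$. Thus *adjacent unlinked points lie in the bag of exactly one $g$.*
* If they are linked, each generator in $E_v\cap E_{v'}$ either fixes the current template or preserves a labeled block containing $v$ and $v'$. So it preserves the label of $v$ as seen from $v'$.

In both cases the label seen is independent of the bag. We may thus define
$$
\sigma\big(x_g(p'),x_g(p)\big)=\sigma_{b(g)}(p',p)
$$
on ordered pairs of adjacent points.

Call a vertex $x$ of a clique *irregular* in that clique if $\sigma(\cdot,x)$ is not constant on the other vertices of the clique. Call an edge *private* if the common neighbors of its endpoints form a clique.

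**Lemma A.2.** *The graph $\Gamma$ and all its induced subgraphs have the following properties.*

* **(G1)** *Adjacent vertices have different colors.*
* **(G2)** *There is no induced cycle of length between $4$ and $R$.*
* **(G3)** *Each clique has at most one irregular vertex.*
* **(G4)** *If $x,w,w'$ form a triangle and $\sigma(w,x)\ne\sigma(w',x)$, then $xw'$ or $ww'$ is private.*

*Proof.* All four properties pass to induced subgraphs, so consider $\Gamma$. Property (G1) holds within each bag, and (G2) follows from (c). A clique lies in a bag, and only the point at position $*$ can be irregular. This gives (G3).

For (G4), place the triangle in a bag. Then $x$ is at position $*$, one of $w,w'$ is in $U_1\cup U_2$, and the other is in $U_3\cup U_4$. If $w'$ is in $U_2\cup U_3$, it is not linked to $x$. If $w'$ is in $U_1\cup U_4$, it is not linked to $w$. An unlinked edge lies in only one bag. That bag contains every triangle through the edge, so the edge is private. ∎

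**The configuration.** Choose $g\in G$ uniformly, and write $b(g)=(\varphi,c)$. Put
$$
x=x_g(*),\qquad y=c(*),\qquad u_j=\{(x_g(p),c(p)):p\in U_j\}.
$$

*Proof of (P1).* Fix $j$ and a nonidentity permutation $\kappa$ of $B_j$. Map $g$ to $gs_e$, where $e=(\{b(g),b(g)^\kappa\},j)$. The image has template $b(g)^\kappa$, which determines $b(g)$ and hence $e$. So the map is injective, and is a bijection of $G$.

For every element $v$ of block $j$ we have $e\in E_v$, so $gs_eG_{E_v}=gG_{E_v}$. The map therefore keeps the labeled points of block $j$ and reorders them by $\kappa$. Hence the labeled tuple of each block is exchangeable, which implies (P1). ∎

### A.3 The hypotheses

Give a step from $w$ to an adjacent vertex $w'$ the length
$$
(\chi(w')-\chi(w))\bmod N\ \in\{1,\dots,N-1\}.
$$
Let $\operatorname{dist}$ be the resulting directed shortest-path distance. Every walk from $w$ to $w'$ has length congruent to $\chi(w')-\chi(w)$ modulo $N$.

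For $x\ne r$ reachable from $r$, let the *parent* $\pi_r(x)$ be the neighbor of $x$ that minimizes $\operatorname{dist}(r,\cdot)$, with ties broken by a fixed order. Give each point the radius
$$
L(x)=N(\chi(x)+1)\le N^2 .
$$
For $z=(r,c)\in X\times\{0,1\}$, define
$$
f_z(x)=\begin{cases}c&\text{if }x=r,\\ \sigma(\pi_r(x),x)&\text{if }x\ne r\text{ and }\operatorname{dist}(r,x)\le L(x),\\ 0&\text{otherwise.}\end{cases}
$$
Let $F(r)$ be the set of points $x_g(*)$, over all $g$ whose bag contains $r$ at a position in $U_2\cup U_3$. Let $f'_z$ be $f_z$ with its values on $F(r)$ flipped.

*Proof of (P2) and (P3).* If $x$ is adjacent to $r$, then $\operatorname{dist}(r,x)<N\le L(x)$ and $\pi_r(x)=r$. Thus $f_z(x)=\sigma(r,x)$. Since bags are cliques, the claims about $f_z$ follow from the definition of $\sigma$.

The points of $F(r)$ differ from $r$ and are not linked to it. So $F(r)$ is disjoint from every block containing $r$, which gives (P2) for $f'_z$. If $z=(r,c)\in u_2$, then the distinguished point of the configuration lies in $F(r)$. This gives (P3) for $f'_z$. ∎

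### A.4 The VC dimension

A *trace* on a set $Y$ is the restriction of a hypothesis to $Y$.

**Lemma A.3.** *On any set $Y\subseteq X$ of size $d$, the functions $f_z$ have at most $(3dN)^8$ traces.*

*Proof.* **Step 1: reduction to a chordal graph.** Choose one $z=(r,c)$ for each trace. Collect $Y$ and these roots. For each chosen root $r$ and each $x\in Y\setminus\{r\}$ with $\operatorname{dist}(r,x)\le L(x)$, also collect shortest paths from $r$ to $x$ and from $r$ to $\pi_r(x)$. Each path has at most $N^2+1$ vertices, so we collect at most
$$
d+2^d\big(1+2d(N^2+1)\big)\le R
$$
vertices. By (G2), they induce a chordal graph.

Passing to this subgraph cannot decrease distances, and it preserves the distances along the chosen paths. The chosen hypotheses therefore have the same traces on $Y$ when defined in the subgraph. We work in this subgraph from now on.

A root whose component misses $Y$ gives the zero trace. At most $d$ components meet $Y$, and $f_z$ vanishes outside the component of its root. At the cost of a factor $d$ and an additive $1$, we may assume the graph is connected and $1\le |Y|\le d$.

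The maximal cliques of a connected chordal graph are the nodes of a tree $\mathcal T$ in which, for each vertex $x$, the nodes containing $x$ form a subtree $\mathcal T_x$ (Gavril, 1974). This gives a separation property. Consider the tree path from a node containing $w$ to a node containing $w'$. Every walk from $w$ to $w'$ meets each node of this path, and also meets the intersection of any two consecutive nodes.

**Step 2: leaders.** Fix $r$, and root $\mathcal T$ at a node containing $r$. The *leader* $\ell(Q)$ of a node $Q$ is its vertex at least distance from $r$. It is unique, because the distances to the vertices of $Q$ are distinct modulo $N$. Let $Q_x$ be the node of $\mathcal T_x$ closest to the root. We need three facts.

**(L1)** If $w$ lies in $Q$ or in a descendant of $Q$, then
$$
\operatorname{dist}(r,w)=\operatorname{dist}(r,\ell(Q))+\operatorname{dist}(\ell(Q),w).
$$
For $w\in Q$, both sides lie in $[\operatorname{dist}(r,\ell(Q)),\operatorname{dist}(r,\ell(Q))+N)$ and are congruent modulo $N$, so they are equal. In general, a shortest path from $r$ to $w$ meets $Q$. By the first case it can be rerouted through $\ell(Q)$ at no cost.

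**(L2)** The leader of a nonroot node $Q$ also lies in the preceding node $Q^-$. Indeed, a shortest path from $r$ to $\ell(Q)$ meets $Q^-\cap Q$, and no other vertex of $Q$ is as close to $r$ as $\ell(Q)$.

**(L3)** If $x\ne r$, then $\pi_r(x)=\ell(Q_x)$. The leader differs from $x$: it is $r$ if $Q_x$ is the root, and otherwise it lies in the preceding node by (L2). So it is a neighbor of $x$. Every other neighbor lies in a node of $\mathcal T_x$, and is strictly farther from $r$ by (L1).

**Step 3: few locations matter.** Choose one node containing each $x\in Y$, and let $\mathcal T_0$ be the smallest subtree containing these nodes. This choice does not depend on $r$. *Mark* a node of $\mathcal T_0$ if either

* its degree in $\mathcal T_0$ is not two, or
* it contains some $x\in Y$ that is absent from one of its neighbors in $\mathcal T_0$.

The tree $\mathcal T_0$ has at most $d$ leaves, so the first rule marks at most $2d$ nodes. For each $x$, the second rule marks at most $d$ nodes, because every component of $\mathcal T_0\setminus\mathcal T_x$ contains a leaf of $\mathcal T_0$.

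A *piece* is a marked node or a maximal path of unmarked nodes. There are at most $6d^2$ pieces. All nodes of a piece have the same intersection with $Y$.

Let $Q$ be the node of $\mathcal T_0$ closest to the root of $\mathcal T$. We fix the piece containing $Q$ and count the possible traces.

**Step 4: points outside $Q$.** Let $x\in Y\setminus Q$. Since $\mathcal T_x$ meets $\mathcal T_0$ and avoids $Q$, the node $Q_x$ is a proper descendant of $Q$ in $\mathcal T_0$. In particular, $x\ne r$. The node $Q_x$ is marked, and it is determined by the piece, as the node of $\mathcal T_x$ closest to that piece.

The path from $Q$ to $Q_x$ passes through one of at most two marked nodes determined by the piece. These are $Q$ itself if it is marked, and otherwise the two marked nodes bordering the piece. For each such node $Q'$, record
$$
\ell(Q')\qquad\text{and}\qquad\min\{\operatorname{dist}(r,\ell(Q')),\,N^2+1\}.
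$$
By (L1), these data determine $\ell(Q_x)$ and whether $\operatorname{dist}(r,x)\le L(x)$. By (L3), they determine $f_z(x)$. Cliques have at most $N$ vertices, so there are at most $(N(N^2+2))^2\le4N^6$ traces on $Y\setminus Q$.

**Step 5: points inside $Q$.** Suppose $Y\cap Q\neq\varnothing$. For $x\in Y\cap Q$, the node $Q_x$ lies on the path from the root to $Q$. Choose $x^*\in Y\cap Q$ with $Q_{x^*}$ earliest on this path, taking $x^*=r$ if $r\in Y\cap Q$. We claim that
$$
\sigma(\pi_r(x),x)=\sigma(x^*,x)\tag{1}
$$
for all but at most two $x\in(Y\cap Q)\setminus\{x^*\}$.

The vertices $x$, $x^*$ and $\pi_r(x)$ all lie in $Q_x$. If (1) fails, they are distinct and $x$ is irregular in $Q_x$. By (G3), there is at most one failure with $Q_x=Q_{x^*}$, and at most one with $Q_x=Q$.

Suppose instead that (1) fails and $Q_x$ lies strictly between $Q_{x^*}$ and $Q$. The preceding node contains $x^*$, and it contains $\pi_r(x)$ by (L2) and (L3). The next node toward $Q$ contains both $x^*$ and $x$. Each of the edges $\pi_r(x)x^*$ and $xx^*$ therefore lies in two distinct maximal cliques, so neither is private. This contradicts (G4), and proves the claim.

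Now put $D=\operatorname{dist}(r,\ell(Q))$. Every $x\in Q$ has $\operatorname{dist}(r,x)\in[D,D+N)$. The radii $L(x)$ for $x\in Q$ are distinct multiples of $N$, so at most one of them lies in this interval. For every other $x\in Q$, the condition $\operatorname{dist}(r,x)\le L(x)$ is equivalent to $D\le L(x)$.

Hence, apart from at most four points of $Y\cap Q$ (including $x^*$),
$$
f_z(x)=\sigma(x^*,x)\cdot\mathbf 1[D\le L(x)].
$$
The trace on $Y\cap Q$ is thus specified by $x^*$, by $\min\{D,N^2+1\}$, and by a set of at most four points whose values are flipped, with default value $0$ at $x^*$. This gives at most $d(N^2+2)(d+1)^4\le32d^5N^2$ traces.

Combining the steps, the total number of traces is at most
$$
1+d\cdot6d^2\cdot4N^6\cdot32d^5N^2\le(3dN)^8 .\qquad∎
$$

**Lemma A.4.** *For $|Y|=d$, there are at most $1+d+Nd^2$ sets of the form $F(r)\cap Y$.*

*Proof.* Suppose $x\ne x'$ both lie in $F(r)$. If they were adjacent, some bag would contain $r,x,x'$. It would be the only bag containing the unlinked edge $rx$, and also the only bag containing $rx'$. Both $x$ and $x'$ would then occupy its position $*$, which is impossible.

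So $x$ and $x'$ are nonadjacent. As there is no induced $4$-cycle, their common neighbors form a clique, which has at most $N$ vertices. Hence each pair of points lies in $F(r)$ for at most $N$ roots $r$. This accounts for at most $Nd^2$ sets of size at least two. There are $1+d$ smaller subsets of $Y$. ∎

*Completion of the proof of Proposition 3.3.* By Lemmas A.3 and A.4, the functions $f_z$ and $f'_z$ together have at most
$$
(3dN)^8(2+d+Nd^2)\le(3d)^{10}N^9\le(3d)^{10}\,5^9\,2^{0.9d}
$$
traces on any $d$ points. For large $d$ this is less than $2^d$, so the VC dimension is less than $d$. Properties (P1)–(P3) were proved above. ∎

### A.5 Omitted Proofs from Section 4

*Proof of Theorem 4.1.* The outputs $h_1,\dots,h_t$ of $\mathcal A_0$ on the $t$ parts are i.i.d. elements of $\mathcal H$. The dual class $\{h\mapsto h(x):x\in\mathcal X\}$ has VC dimension less than $2^{d+1}$ (Assouad, 1983). For a class of VC dimension $v$, a sample of size $O((v+\log(1/\beta))/\rho^2)$ estimates all expectations to within $\rho$ with probability at least $1-\beta$ (Talagrand, 1994). Thus, with probability at least $1-\beta$,
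$$
\sup_x\Big|\frac1t\sum_{i=1}^t h_i(x)-\mathbb E\,h_1(x)\Big|\le\rho .
$$
The left side equals $\sup_x|q_x(S)-q_x|$. ∎

*Proof of Corollary 4.2.* Call $(S_1,S_2)$ bad if the event in the statement fails. By Markov's inequality, with probability at least $0.9$ over $S_1$, the conditional probability that the pair is bad is at most $0.1$. For each such $S_1$, averaging over $S_2$ gives $q_x(S_1)\le q_x+0.2$ for all $x$. So the learner is $(1,0.2,0.1)$-uniformly monoculture robust. Apply Theorem 3.1 with $\Delta=0.1$ and $\eta=1/80$. ∎

*Proof of Proposition 4.3.* Fix a target consistent with $Z$, and identify $Z$ with its set of points. For a distribution $\mathcal D$ on $Z$, each $q_x(\mathcal D)$ is continuous in $\mathcal D$, and
$$
\sum_{x\in Z}\mathcal D(x)\,q_x(\mathcal D)\le\epsilon+\delta .
$$
Put $s_x(\mathcal D)=\max\{0,\,q_x(\mathcal D)-\epsilon-\delta\}$. By Brouwer's theorem, the map that sends $\mathcal D$ to the normalization of $(\mathcal D(x)+s_x(\mathcal D))_{x\in Z}$ has a fixed point. At this fixed point, $s_x=\mathcal D(x)\sum_{x'}s_{x'}$ for every $x$.

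If the sum were positive, every point in the support would have $q_x>\epsilon+\delta$, contradicting the displayed inequality. Hence $q_x\le\epsilon+\delta$ for all $x\in Z$. Since $\beta<1$, some $S\in Z^n$ satisfies $q_x(S)\le C(\epsilon+\delta)+\rho<1/2$ for all $x\in Z$. ∎
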